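# PeakSketch: Optimal Noise Tolerance for Permutation-Invariant Robust Distinct Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to count the objects behind a stream of $n$ noisy unit vectors. Each vector lies within distance $\sqrt\eta$ of the center of its object, and distinct centers have inner product at most $\rho$ in absolute value. Tsikouras, Caramanis and Tzamos gave a permutation-invariant sketch, MaxSketch, that returns a $(1+\varepsilon)$-approximation with probability $1-\delta$ using $O(\varepsilon^{-2}\log(2/\delta))$ words. It requires $\rho\lesssim\varepsilon/\log n$ and $\eta\lesssim\varepsilon^2/\log^2 n$.

We show that the memory needed is governed by the single ratio $\kappa=\eta/(1-\rho)$. Our sketch, PeakSketch, has the same size, accuracy and invariances as MaxSketch for every $\rho<1$ whenever $\kappa=O(1/\log^2 n)$, a condition that does not involve $\varepsilon$. For small constant $\kappa$ it has size $n^{\sqrt\kappa+O(\kappa)+o(1)}$.

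We also prove matching lower bounds. The threshold $1/\log^2 n$ cannot be improved by max pooling of any features, with any readout. Moreover, every permutation-invariant streaming sketch needs $\Omega(n^{\sqrt\kappa-4\kappa}/\log^3 n)$ bits, even for a factor-two approximation. The optimal exponent is therefore $\sqrt\kappa+O(\kappa)$.

## 1 Introduction

The standard sketches for counting distinct elements [2, 3, 4] are small, and their state depends only on the set of items seen. Because of the second property, data can be reordered, replayed, or split among machines and merged without changing the result.

These sketches need repeated items to be identical. Two embeddings of the same face or document are only close, and a hash function treats them as unrelated. Tsikouras, Caramanis and Tzamos [1] showed that one can recover both properties by replacing hash values with Gaussian projections. Their theorem needs very clean geometry. The centers must approach orthogonality as the stream grows, and both the centers and the noise must improve when more accuracy is requested. Outside this range it gives no guarantee at any sketch size.

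This leads to the question we answer:

*How much noise, and how much correlation between objects, can a permutation-invariant sketch of a given size tolerate?*

### 1.1 One parameter for the geometry

We use the model of [1]. Observations lie within distance $\sqrt\eta$ of their centers, and centers are at distance at least $\sqrt{2(1-\rho)}$ from each other. Our bounds depend on these two scales only through

$$\kappa:=\frac{\eta}{1-\rho}.$$

In particular, strongly correlated centers are allowed.

### 1.2 PeakSketch: keeping only the exceptional maxima

MaxSketch records $\max_i\langle w_j,x_i\rangle$ for $m$ Gaussian directions $w_j$. PeakSketch considers a long sequence of directions, generated from a short seed. It keeps the first few for which this maximum crosses a high random threshold. Such a crossing is usually caused by a single object, even if the centers are correlated.

For each retained direction, the sketch stores the lexicographically first vector above the threshold. The estimator counts a direction only if that vector clears the threshold by a margin. This test removes the extra weight that large, noisy clusters would otherwise receive.

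### 1.3 Theoretical guarantees

**Informal Theorem 4.5 (Counting).** For every $\rho<1$, if $\kappa=O(1/\log^2n)$, then $O(\varepsilon^{-2}\log(2/\delta))$ words give a $(1+\varepsilon)$-approximation with probability $1-\delta$. For fixed $\varepsilon$, $\delta$ and $\kappa\le 1/100$, a sketch of $n^{\sqrt\kappa+O(\kappa)+o(1)}$ words suffices.

**Informal Theorems 4.7 and 4.8 (Optimality).** A duplicate-insensitive sketch whose state is determined by a bounded number of stream vectors can count only if $\kappa=O(1/\log^2n)$. Every permutation-invariant sketch needs $n^{\sqrt\kappa-4\kappa-o(1)}$ bits.

### 1.4 Contributions

- **Weaker hypotheses at the same size.** We obtain the guarantee of the main theorem of [1] without the requirement that $\rho$ be small, and without the factor $\varepsilon^2$ in the condition on $\eta$. The size includes the random seed.
- **A trade-off for larger noise.** The same construction works for all $\kappa\le1/100$.
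- **Matching lower bounds.** The lower bound in [1] concerns estimators that see only independent Gaussian maxima. Ours cover all permutation-invariant streaming sketches, with readouts that know the seed. They determine the exponent up to $O(\kappa)$, so its leading constant is exact.

### 1.5 Related Work

**Robust distinct counting.** The problem was introduced for low-dimensional data in [5, 6]. Zhang [7] gave algorithms using about $\sqrt n$ words in general metric spaces, and Liu and Zhang [8] studied frequency moments of noisy data. MaxSketch [1] is the closest earlier result.

**Order-dependent sampling.** The algorithm of Chakraborty, Vinodchandran and Meel [9] uses items only through equality tests. Replacing equality by the test $\|x-y\|\le2\sqrt\eta$ therefore counts our streams with $O(\varepsilon^{-2}\log(n/\delta))$ words, even for constant $\kappa$. Its buffer grows with $n$ and its state depends on the order of arrival. Theorem 4.8 shows that this dependence on order cannot be removed without polynomial memory.

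**Geometric hashing.** Czumaj et al. [10] construct hash functions on $\mathbb R^d$ whose buckets have diameter at most $1$, and for which every set of diameter $1/\Gamma$ meets at most $e^{O(d/\Gamma)}\mathrm{poly}(d)$ buckets. Filtser [11] showed that this is nearly optimal for partitions. We regard an upper bound of the form $n^{O(\sqrt\kappa)}\,\mathrm{polylog}\,n$ as implicit in their methods. What is new here is the absence of logarithmic overhead, the sharp leading constant, and a lower bound that is not restricted to partitions.

**Lower bounds for high-dimensional streams.** Padaki, Singal and Waingarten [12] prove that approximating Euclidean diameter within a factor $c$ in dynamic streams needs $n^{\tilde\Omega(1/c^2)}$ space. Their instance compares one cluster with two. In our terms it gives the exponent $\tilde\Omega(\kappa)$ for linear sketches, with $n$ counting distinct points of large multiplicity. We obtain the larger exponent $\sqrt\kappa-4\kappa$ for counting, with $n$ the stream length and without assuming linearity.

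Appendix A credits the sources of our techniques.

## 2 Problem Setting

Logarithms are natural unless a base is shown, and $c,C$ denote positive absolute constants.

**Definition 2.1 (Clusterable stream [1]).** Let $\eta>0$ and $\rho\in[0,1)$. A stream of unit vectors in $\mathbb R^d$ is *$(\eta,\rho)$-clusterable with $k$ centers* if it splits into nonempty clusters $X_1,\dots,X_k$, and there are unit vectors $c_1,\dots,c_k$ such that:

1. $\|x-c_r\|^2\le\eta$, equivalently $\langle x,c_r\rangle\ge1-\eta/2$, for all $x\in X_r$;
2. $|\langle c_r,c_s\rangle|\le\rho$ for all $r\ne s$.

We assume throughout that $\kappa\le1/100$. Two stream vectors then belong to the same cluster exactly when they are within distance $2\sqrt\eta$, so the stream determines $k$.

An *$(\varepsilon,\delta)$-counter* is given $n,\eta,\rho$ in advance. On every clusterable stream of length at most $n$ with $k\ge2$ centers, it must output $\widehat k$ with $k\le\widehat k\le(1+\varepsilon)k$ with probability at least $1-\delta$.

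**Definition 2.2 (Invariant sketches).** A *permutation-invariant sketch* uses a random seed to choose a map $\sigma$ from finite multisets of unit vectors to states. For each seed, the updated state $\sigma(A+x)$ must be a function of $\sigma(A)$ and $x$. The output is any function of the final state and the seed. All maps are assumed measurable.

- The sketch *uses $S\ge1$ bits* if, for each seed, $\sigma$ takes at most $2^S$ values on multisets of size at most $n$.
- The sketch is *duplicate-insensitive with $m$ witnesses* if $\sigma(A)$ depends only on the set underlying $A$, and every $A$ has a subset $A_0$ with $|A_0|\le m$ and $\sigma(A_0)=\sigma(A)$.

Linear sketches and sum-pooling networks [13] are permutation-invariant. Max pooling of any $m$ real-valued features is duplicate-insensitive with $m$ witnesses, at any precision. This includes MaxSketch with $m$ projections.

## 3 PeakSketch: A Sketch of Threshold Crossings

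Fix $n\ge3$ and $\varepsilon\in(0,1/2]$. For a *scale* $\ell>0$, set

$$L=\log\frac{100\log n}{\varepsilon},\qquad \lambda=\frac{\ell}{\sqrt{1-\rho}},\qquad \tau=\lambda+\sqrt{2L},\qquad \gamma=2\lambda\eta+6\sqrt{\eta L},$$

and let $p=\exp(\lambda^2/2-\lambda\tau-\lambda\gamma)$. We write $X$ for the set of stream vectors and $\prec$ for the lexicographic order.

**Definition 3.1 (PeakSketch).** A *filter* is an independent pair $w\sim\mathcal N(0,I_d)$, $E\sim\mathrm{Exp}(1)$. It assigns to a vector $x$ the height

$$h(x)=\langle w,x\rangle+E/\lambda-\tau .$$

The filter is *active* if $h(x)\ge0$ for some $x\in X$. Its *witness* is the $\prec$-first such $x$. The filter *scores* if it is active and its witness has height at least $\gamma$.

A *row* of scale $\ell$ and capacity $m_0$ has a sequence of pairwise independent filters, indexed by $i=1,2,\dots$. It stores the index and witness of each of the first $m_0$ active filters. A *PeakSketch* is a collection of independent rows.

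**Updates and merges.** To merge two copies of a row, take the union of their lists, keep the $\prec$-first witness at each index, and retain the first $m_0$ indices. This gives the row of the union. Indeed, if an index is among the first $m_0$ active ones for the union, then it is among the first $m_0$ for each part in which it is active.

To insert $x$, merge with the row of $\{x\}$, which is found by scanning the filters in order. The scan ends almost surely.

The stored witnesses produce the same row as $X$. Hence PeakSketch is duplicate-insensitive, and its number of witnesses is at most its total capacity.

**Sketch size.** As in [1, 7], a word holds a vector in $\mathbb R^d$ or a number. The filters of a row need only $O(1)$ words. Draw $\omega_0,\omega_1$ independently and uniformly from $[0,1)^{d+1}$. Obtain filter $i$ by applying the Gaussian and exponential quantile functions to the coordinates of $\omega_0+i\omega_1 \bmod 1$. For $i\ne j$, the pair $(\omega_0+i\omega_1,(j-i)\omega_1)\bmod1$ is uniform, so the filters are pairwise independent. A row therefore occupies $O(m_0)$ words, including its seed.

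**Why a margin?** A cluster with many different vectors activates more filters than a singleton does. However, a vector that is not first in its cluster can produce a score only if it exceeds all earlier vectors of that cluster by $\gamma$. Such jumps in a Gaussian running maximum are rare, even when summed over the whole cluster. Each cluster therefore contributes about the same amount.

## 4 Theoretical Guarantees

We first control the interference between clusters and the contribution of extra vectors within a cluster. We then show that a filter scores with probability about $kp$, and bound how many active filters must be stored for each score. All proofs are in Appendix B. Below, $z\sim\mathcal N(0,I_d)$.

### 4.1 Gaussian maxima over correlated centers

A Gaussian vector shifted far enough toward a center identifies that center, on average over the centers.

**Lemma 4.1 (Identifying a center).** Let $c_1,\dots,c_k$ be unit vectors with $\langle c_r,c_s\rangle\le\rho$ for $r\ne s$. Let $\lambda_0=(\sqrt{2\log k}+2\sqrt L)/\sqrt{1-\rho}$. Then

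$$\frac1k\sum_{r=1}^k\Pr\big[\langle z+\lambda_0c_r,\,c_r-c_s\rangle>0\text{ for all }s\ne r\big]\ \ge\ 1-e^{-L}.$$

### 4.2 Robustness to large clusters

**Lemma 4.2 (Records with a margin).** Let $v_1,\dots,v_N$ have norm at most $1$, and let $t\ge5$. Then

$$\sum_{j=2}^N\Pr\Big[\langle z,v_j\rangle\ge\max_{i<j}\langle z,v_i\rangle+t\Big]\ \le\ 2\big(1+\sqrt{2\log N}\big)e^{-t^2/32}.$$

A union bound would require a margin of order $\sqrt{\log N}$. The lemma allows a margin of order $\sqrt{\log\log N}$, which is what preserves the leading constant in the exponent.

### 4.3 Scoring filters and active filters

Fix a clusterable stream of length at most $n$ with $k\ge1$ centers. Let $q$ be the probability that a filter of scale $\ell$ scores, and let $a$ be the probability that it is active. Define

$$\ell^*(k)=\frac{\sqrt{2\log k}+3\sqrt{\kappa\log n}+4\sqrt L}{1-4\sqrt\kappa}.$$

**Lemma 4.3 (Score probability).** At every scale, $0<q\le(1+\varepsilon/20)kp$. If $\ell\ge\ell^*(k)$, then also $q\ge(1-\varepsilon/20)kp$.

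**Lemma 4.4 (Activity probability).** At every scale,

$$a\le 2kp\,\exp\!\Big(\ell\sqrt{2\kappa\log(n/k)}+3\ell^2\kappa+6\ell\sqrt{\kappa L}\Big).$$

At $\ell\approx\sqrt{2\log k}$, the main term in this exponent is $2\sqrt{\kappa\log k\,\log(n/k)}$. It is largest at $k=\sqrt n$, where it equals $\sqrt\kappa\log n$.

### 4.4 Main counting theorem

**Theorem 4.5 (Estimating the number of clusters).** Let $n\ge3$, $\varepsilon\in(0,1/2]$, $\delta\in(0,1)$, $\rho\in[0,1)$ and $0<\kappa\le1/100$. Put

$$B=\sqrt\kappa\,\log n,\qquad \xi=\min\Big\{1,\ \sqrt\kappa+\sqrt{L/\log n}\Big\}.$$

In every dimension $d$, there is a PeakSketch that is an $(\varepsilon,\delta)$-counter and occupies at most

$$C\,(1+B)^2\,e^{(1+C\xi)B}\cdot\frac{\log(2/\delta)}{\varepsilon^2}$$

words, including its seed. In particular, if $\eta=O\big((1-\rho)/\log^2n\big)$, it occupies $O(\varepsilon^{-2}\log(2/\delta))$ words.

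**Remark 4.6 (Estimator).** The sketch uses $\lceil B\rceil$ scales. A row reports $b/(pT)$, where $b=\Theta(\varepsilon^{-2})$ and $T$ is the index of its $b$-th scoring filter. It reports $0$ if it has stored fewer than $b$ scoring filters. The estimator takes the median within each scale and the maximum over scales. It then rescales to make the error one-sided.

The hypotheses of [1] imply $\kappa=O(\varepsilon^2/\log^2n)$. The last sentence of Theorem 4.5 therefore covers every stream that their theorem covers.

### 4.5 Lower bounds for all invariant sketches

For the lower bounds, let $\rho\in(0,1)$ and $0<\kappa\le1/100$, and put $\zeta=\min\{\rho,\sqrt\kappa\}$. The first bound allows states of unlimited precision. It shows that the cost of noise multiplies the cost of accuracy.

**Theorem 4.7 (Duplicate-insensitive sketches).** Let $\varepsilon\le1/2$, $\delta\le10^{-3}$ and $Q=\varepsilon^{-2}\log(1/\delta)$. Suppose $n\ge CQ$ and $d\ge C\zeta^{-2}\log(n/\delta)$. Every duplicate-insensitive $(\varepsilon,\delta)$-counter with $m$ witnesses satisfies

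$$m\ \ge\ c\,Q\left(\frac{n}{Q\log^2n}\right)^{\sqrt\kappa-3\kappa}.$$

The second bound shows that sensitivity to multiplicities does not improve the leading term of the exponent.

**Theorem 4.8 (Permutation-invariant sketches).** Suppose $n\ge C$ and $d\ge C\zeta^{-2}\log n$. Every permutation-invariant $(1,1/3)$-counter uses at least

$$c\,\frac{n^{\sqrt\kappa-4\kappa}}{\log^3n}$$

bits, not counting its seed.

**Corollary 4.9 (Threshold and exponent).** Fix $\rho\in(0,1)$, $\varepsilon\le1/2$ and $\delta\le10^{-3}$.

1. Let $\kappa=\kappa(n)\le1/100$. Duplicate-insensitive $(\varepsilon,\delta)$-counters with a number of witnesses bounded independently of $n$ and $d$ exist if and only if $\kappa=O(1/\log^2n)$.
2. Fix $\kappa\le1/200$, and let $C\zeta^{-2}\log n\le d\le n^{o(1)}$. The least number of bits used by a permutation-invariant $(\varepsilon,\delta)$-counter is $n^{\sqrt\kappa+O(\kappa)+o(1)}$.

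## 5 Limitations

Our results concern memory. An insertion into PeakSketch scans about $m_0\,n^{O(1/(1-\rho))}$ filters per row, which is polynomial for fixed $\rho$ but much slower than a MaxSketch update. PeakSketch also stores stream vectors, whereas the vectors kept by MaxSketch are its projections and can be shared between streams. We have not run experiments.

The lower bounds rely on permutation invariance, as they must in view of [9]. They do not cover summaries whose state depends on the order of merges.

## 6 Conclusion

For permutation-invariant sketches, the cost of robust distinct counting is governed by $\kappa=\eta/(1-\rho)$. Nearly orthogonal centers are unnecessary, and higher accuracy does not require cleaner data. The classical size $O(\varepsilon^{-2}\log(2/\delta))$ is achievable up to $\kappa$ of order $1/\log^2n$. For small constant $\kappa$, the optimal exponent of $n$ is $\sqrt\kappa+O(\kappa)$.

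Two questions remain. One is to find the exact exponent beyond first order. The other is to attain the same memory with polylogarithmic update time.

## A Extended Related Work

**Ingredients of the sketch.** Gaussian threshold tests are the locality-sensitive filters of nearest-neighbor search [14]. Keeping the first few active indices follows minimum-value sketches [4]. Inspecting a slightly enlarged region around a sampled one appears in [10]. The exponential moment of a Gaussian maximum used in Lemmas 4.1 and 4.4 is the Wills functional. Vitale [15] bounded it in terms of Gaussian width, and Mourtada [16] studied its monotonicity under contractions. We prove the special cases we need.

**Ingredients of the lower bounds.** Our witness sets correspond to the cores of composable sketches in [17]. The set of inputs that would change a sketch is central to the dartboard model [18]. Step 1 of Appendix B.4 is the sampling lemma of Clarkson and of Gärtner and Welzl [19], applied to whole clusters. Step 2 uses a two-point Hellinger argument, as does the lower bound in [1]. Treating sketch states algebraically, and smoothing them by adding independent inputs, are ideas from the reductions of streaming algorithms to linear sketches [20, 21].

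## B Proofs

### B.1 Preliminaries and technical lemmas

We use four known facts about Gaussian vectors.

**(G1) Change of measure.** For a unit vector $x$ and a function $F\ge0$,
$$\mathbb E\big[e^{\lambda\langle z,x\rangle}F(z)\big]=e^{\lambda^2/2}\,\mathbb EF(z+\lambda x).$$

**(G2) Concentration [23].** If $f$ is $\beta$-Lipschitz and $t\ge0$, then $\mathbb Ee^{t(f(z)-\mathbb Ef)}\le e^{t^2\beta^2/2}$ and $\Pr[f(z)\ge\mathbb Ef+t]\le e^{-t^2/(2\beta^2)}$. If $\|v_i\|\le\beta$ for all $i$, then $\max_{i\le N}\langle z,v_i\rangle$ is $\beta$-Lipschitz and has mean at most $\beta\sqrt{2\log N}$.

**(G3) Slepian's inequality [24].** Let $G,G'$ be centered Gaussian vectors with equal variances and with $\mathbb EG_rG_s\le\mathbb EG'_rG'_s$ for all $r,s$. Then $\max_rG_r$ stochastically dominates $\max_rG'_r$.

**(G4) Exchangeable Gaussians theorem [22, Theorem 1.2].** Let $y_1,\dots,y_N$ be jointly Gaussian standard vectors with $\mathrm{Cov}(y_i,y_j)=\varrho I$ for $i\ne j$, where $\varrho\in[0,1]$. Among sets $A$ of a given Gaussian measure, a half-space maximizes $\Pr[y_1,\dots,y_N\in A]$.

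**Proof of Lemma 4.1.** The case $k=1$ is trivial. Otherwise, $\langle z,c_r\rangle$ has an almost surely unique maximizer $r$. Splitting according to the maximizer and applying (G1) gives

$$e^{-\lambda_0^2/2}\,\mathbb E\,e^{\lambda_0\max_r\langle z,c_r\rangle}=\sum_r\Pr\big[\langle z+\lambda_0c_r,c_r-c_s\rangle>0\ \ \forall s\ne r\big].\tag{1}$$

By (G3), the left side does not increase if we replace the centers by unit vectors in $\mathbb R^{k+1}$ whose pairwise inner products all equal $\rho$. For those vectors we may write $\langle z,c_r\rangle=\sqrt\rho\,Z_0+\sqrt{1-\rho}\,Z_r$, with independent standard Gaussians $Z_0,\dots,Z_k$. Each term on the right of (1) then equals

$$\Pr\Big[\max_{2\le s\le k}Z_s-Z_1<\sqrt{2\log k}+2\sqrt L\Big].$$

The variable $\max_{s\ge2}Z_s-Z_1$ is $\sqrt2$-Lipschitz and has mean at most $\sqrt{2\log k}$. By (G2), the probability is at least $1-e^{-L}$. ∎

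**Proof of Lemma 4.2.** Let $F_j=\max_{i\le j}\langle z,v_i\rangle$. The means $\mathbb EF_j$ are nondecreasing, start at $0$, and end at most at $\sqrt{2\log N}$. Their increments satisfy

$$\mathbb EF_j-\mathbb EF_{j-1}\le\mathbb E\langle z,v_j-v_1\rangle_+\le 2/\sqrt{2\pi}<1.$$

Set $j_0=1$. Let $j_l$ be the first index whose mean is at least $\mathbb EF_{j_{l-1}}+1$, or $N$ if there is none, and stop on reaching $N$. This produces at most $1+\sqrt{2\log N}$ blocks $(j_{l-1},j_l]$. For each block, the increase $F_{j_l}-F_{j_{l-1}}$ is $2$-Lipschitz and has mean at most $2$.

If a block contains at least $i$ indices with $F_j\ge F_{j-1}+t$, then its increase is at least $it$. By (G2), the expected number of such indices in the block is at most

$$\sum_{i\ge1}e^{-(it-2)^2/8}\le\sum_{i\ge1}e^{-i^2t^2/32}\le2e^{-t^2/32},$$

where we used $t\ge5$. Summing over the blocks proves the lemma. ∎

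**Proof of Lemma 4.3.** The $\prec$-first vector of $X$ has height at least $\gamma$ with positive probability, so $q>0$.

For $x\in X$, let $q_x$ be the probability that the filter scores with witness $x$. Then $q=\sum_xq_x$. Put

$$\Gamma_x(w)=\min_{y\in X,\ y\prec x}\langle w,x-y\rangle,$$

with $\min\emptyset=\infty$. The event defining $q_x$ is $\gamma\le h(x)<\Gamma_x(w)$.

Given $w$, the height $h(x)$ has density $\lambda e^{-\lambda(t+\tau-\langle w,x\rangle)}$ on $t\ge\langle w,x\rangle-\tau$. Substitute $t=\gamma+E'/\lambda$ and apply (G1). This gives

$$q_x=p\cdot\Pr\big[\langle z,x\rangle+\lambda-\tau\ \le\ \gamma+E'/\lambda\ <\ \Gamma_x(z+\lambda x)\big],\tag{2}$$

where $E'\sim\mathrm{Exp}(1)$ is independent of $z$. Since $x$ and $y$ are unit vectors, we also have

$$\langle z+\lambda x,\,x-y\rangle=\langle z,x-y\rangle+\tfrac\lambda2\|x-y\|^2.\tag{3}$$

*Upper bound.* List a cluster $X_r$ as $x_1\prec\dots\prec x_N$. By (2), $q_{x_1}\le p$.

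For $j\ge2$, use (3) and $\|x_j-x_i\|^2\le4\eta$. The event in (2) for $x_j$ implies

$$\langle z,x_j-x_i\rangle>\gamma-2\lambda\eta=6\sqrt{\eta L}\qquad\text{for all }i<j.$$

Apply Lemma 4.2 with $v_i=(x_i-c_r)/\sqrt\eta$ and $t=6\sqrt L$. We obtain

$$\sum_{j\ge2}q_{x_j}\le 2p\big(1+\sqrt{2\log n}\big)e^{-L}\le5p\,(\log n)\,e^{-L}=\frac{\varepsilon p}{20}.$$

Summing over the clusters gives $q\le(1+\varepsilon/20)kp$.

*Lower bound.* Let $x$ be the first vector of $X_r$, and let $\lambda_0$ be as in Lemma 4.1. Consider the following events:

1. $\langle z,x\rangle\le\sqrt{2L}$;
2. $E'\le L$;
3. $|\langle z,y-c_s\rangle|\le\sqrt{2\eta(\log n+L)}$ for all $s$ and all $y\in X_s$;
4. $\langle z+\lambda_0c_r,c_r-c_s\rangle>0$ for all $s\ne r$.

The first three fail with total probability at most $4e^{-L}$. By Lemma 4.1, the fourth fails with probability at most $e^{-L}$ on average over $r$. Since $5e^{-L}\le\varepsilon/20$, it suffices to show that the four events together imply the event in (2).

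Event 1 gives the left inequality in (2). For the right inequality, take $y\prec x$. Then $y\in X_s$ for some $s\ne r$. Put $\Delta=\frac12\|c_r-c_s\|^2\ge1-\rho$. We have

$$\|x-y\|\ge\|c_r-c_s\|-2\sqrt\eta\ge(1-\sqrt{2\kappa})\|c_r-c_s\|,$$

so $\frac12\|x-y\|^2\ge(1-3\sqrt\kappa)\Delta$. Event 4 says that $\langle z,c_r-c_s\rangle>-\lambda_0\Delta$. Together with event 3, this shows that (3) exceeds

$$\big((1-3\sqrt\kappa)\lambda-\lambda_0\big)\Delta-3\sqrt{\eta\log n}-3\sqrt{\eta L}.$$

The coefficient of $\Delta$ is positive because $\ell\ge\ell^*(k)$, so we may replace $\Delta$ by $1-\rho$. By event 2, it is enough that the result be at least $\gamma+L/\lambda$. After division by $\sqrt{1-\rho}$, this condition reads

$$(1-3\sqrt\kappa-2\kappa)\,\ell\ \ge\ \sqrt{2\log k}+3\sqrt{\kappa\log n}+(2+9\sqrt\kappa)\sqrt L+L/\ell .$$

It follows from $\ell\ge\ell^*(k)$, since $2\kappa\le\sqrt\kappa\le1/10$ and $L/\ell\le\sqrt L/4$. ∎

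**Proof of Lemma 4.4.** Since $\Pr[E\ge t]\le e^{-t}$ for every real $t$, a union bound over the clusters gives

$$a\le e^{-\lambda\tau}\sum_r\mathbb E\exp\Big(\lambda\max_{x\in X_r}\langle z,x\rangle\Big).$$

Apply (G1) with the vector $c_r$, use $\langle c_r,x-c_r\rangle\le0$, and then apply (G2). The $r$-th expectation is at most

$$e^{\lambda^2/2}\,\mathbb E\exp\Big(\lambda\max_{x\in X_r}\langle z,x-c_r\rangle\Big)\le\exp\Big(\tfrac{\lambda^2}2+\lambda\sqrt{2\eta\log|X_r|}+\tfrac{\lambda^2\eta}2\Big).$$

Let $t_r=\log(1+k|X_r|/n)$, so that $\log|X_r|\le\log(n/k)+t_r$. By subadditivity of the square root and the AM–GM inequality,

$$\lambda\sqrt{2\eta\log|X_r|}\le\lambda\sqrt{2\eta\log(n/k)}+\tfrac{\lambda^2\eta}2+t_r.$$

Since $\sum_re^{t_r}\le2k$, we obtain

$$a\le2kp\exp\Big(\lambda\gamma+\lambda\sqrt{2\eta\log(n/k)}+\lambda^2\eta\Big).$$

The lemma follows from $\lambda^2\eta=\ell^2\kappa$ and $\lambda\gamma=2\ell^2\kappa+6\ell\sqrt{\kappa L}$. ∎

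### B.2 Proof of Theorem 4.5

The estimator below is integer-valued, so for $\varepsilon=1/(2n)$ its guarantee is $\widehat k=k$. We may therefore assume $\varepsilon\ge1/(2n)$. Then

$$L\le7\log n,\qquad \ell^*(n)\le C\sqrt{\log n},\qquad \sqrt\kappa+\sqrt{L/\log n}\le C\xi.$$

**Step 1: One scale has few active filters per score.** Let $J=\lceil B\rceil$, and use the scales $\ell_j=j\,\ell^*(n)/J$ for $1\le j\le J$. Call the smallest of these that is at least $\ell^*(k)$ the *good scale*. It is at most $\ell^*(n)$, and it satisfies

$$\ell\le\ell^*(k)+\frac{\ell^*(n)}J\le\sqrt{2\log k}+C\Big(\xi+\frac1J\Big)\sqrt{\log n}.$$

Since $2\sqrt{\log k\,\log(n/k)}\le\log n$ and $B\le J$, at this scale

$$\ell\sqrt{2\kappa\log(n/k)}\le B+C\xi B+C,\qquad 3\ell^2\kappa+6\ell\sqrt{\kappa L}\le C\xi B.$$

By Lemmas 4.3 and 4.4, there is an absolute constant $C_1$ such that, at the good scale,

$$a/q\le\Lambda:=C_1e^{(1+C_1\xi)B}.\tag{4}$$

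Set

$$\theta=\frac{\varepsilon}{20},\qquad \chi=\frac{1+\theta}{1-\theta},\qquad b=\Big\lceil\frac{30}{\theta^2}\Big\rceil,\qquad m_0=\lceil20b\Lambda\rceil.$$

These parameters and the scales do not depend on $k$.

**Step 2: The index of the $b$-th score is concentrated.** Fix a row at any scale. Let $T$ be the index of the $b$-th scoring filter in its infinite sequence. Let $Y(t)$ be the number of scoring filters with index at most $t$. By pairwise independence,

$$\mathrm{Var}\,Y(t)\le\mathbb EY(t)=\lfloor t\rfloor q.$$

If $T\le(1-\theta)b/q$, then $Y((1-\theta)b/q)\ge b$, although its mean is at most $(1-\theta)b$. If $T>(1+\theta)b/q$, then $Y((1+\theta)b/q)\le b-1$, although its mean lies in $[(1+\theta)b-1,\,2b]$. Chebyshev's inequality gives

$$\Pr\Big[(1-\theta)\frac bq<T\le(1+\theta)\frac bq\Big]\ge1-\frac3{\theta^2b}\ge0.9.\tag{5}$$

**Step 3: The report of one row.** The row can determine which of its stored filters score. If at least $b$ of them do, then it knows $T$ and reports $b/(pT)$. Otherwise it reports $0$. By (5) and the upper bound in Lemma 4.3, at every scale the report is at most $\chi k$ with probability at least $0.9$.

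Now consider the good scale. By (4), the expected number of active filters with index at most $(1+\theta)b/q$ is at most $2b\Lambda$. By Markov's inequality, all of them are stored with probability at least $0.9$. Combining this with (5) and the lower bound in Lemma 4.3, the report is at least $k/\chi$ with probability at least $0.8$.

**Step 4: Combining the rows.** Use $\lceil C\log(2J/\delta)\rceil$ independent rows at each scale. By Hoeffding's inequality and a union bound, the following holds with probability at least $1-\delta$: the median report is at most $\chi k$ at every scale, and at least $k/\chi$ at the good scale.

Let $\widehat k$ be the integer part of $\chi$ times the largest median. Then

$$k\le\widehat k\le\chi^2k\le(1+\varepsilon)k.$$

The sketch occupies $O(J\log(2J/\delta)\,m_0)$ words. Since $J\log(2J/\delta)\le C(1+B)^2\log(2/\delta)$, this is the stated bound. ∎

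### B.3 The hard instances

For the rest of the appendix, put $u=\sqrt\kappa\le1/10$ and $s=u(1-2u)$. Let $\mu$ be the standard Gaussian measure on $\mathbb R^{d-1}$.

A *cloud* of size $N$ with center $g$ consists of the points

$$y_i=\sqrt{1-s^2}\,g+s\,g_i\qquad(1\le i\le N),$$

where $g,g_1,\dots,g_N\sim\mu$ are independent. An *isolated point* is a single draw from $\mu$, and is its own center.

A point $y$ is presented to the sketch as the unit vector

$$\psi(y)=\Big(\sqrt{1-\alpha},\ \sqrt\alpha\,\frac{y}{\|y\|}\Big),\qquad \alpha=\frac{1-\rho}{1-\zeta}\le1.$$

We omit $\psi$ when writing states.

**Lemma B.1 (The instances are clusterable).** Let $d\ge C\zeta^{-2}\log(n/\delta)$. Take independent clouds and isolated points with at most $n$ points in total. With probability at least $1-\delta/100$, their image under $\psi$ is $(\eta,\rho)$-clusterable, with one cluster for each cloud or isolated point.

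*Proof.* Write $\hat y=y/\|y\|$. For a cloud point $y$ with center $g$, the difference $y-g$ is a centered Gaussian vector with covariance $vI$, where

$$v=2-2\sqrt{1-s^2}\le \frac{s^2}{1-s^2}\le\frac{s^2}{1-u^2}.$$

Moreover,

$$\|y-g\|^2=(\|y\|-\|g\|)^2+\|y\|\|g\|\,\|\hat y-\hat g\|^2.$$

Use the standard tail bounds for chi-squared variables and for a coordinate of a random unit vector. With probability at least $1-Cn^2e^{-c\zeta^2d}\ge1-\delta/100$, every cloud point satisfies $\|\hat y-\hat g\|^2\le(1+\zeta)v$, and any two different centers satisfy $|\langle\hat g,\hat g'\rangle|\le\zeta$.

On this event,

$$\langle\psi(g),\psi(g')\rangle=1-\alpha+\alpha\langle\hat g,\hat g'\rangle\in[-\zeta,\rho]\subseteq[-\rho,\rho],$$

and

$$\|\psi(y)-\psi(g)\|^2\le(1-\rho)\,\frac{1+u}{1-u}\cdot\frac{u^2(1-2u)^2}{1-u^2}\le(1-\rho)u^2=\eta.\qquad∎$$

The next lemma says that a cloud meets a small set much more often than a single point does. Define

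$$\Lambda_N=\Big(\frac{N}{\log N}\Big)^{2(u-3u^2)}.$$

For $N\ge3$ we have $1\le\Lambda_N\le N^{2u}\le N$.

**Lemma B.2 (Expansion).** Let $N\ge C$. If $\mu(U)\ge1/N$, then a cloud of size $N$ meets $U$ with probability at least $\Lambda_N/(2N)$.

*Proof.* Let $\bar\Phi$ be the standard Gaussian tail function, and choose $t$ with $\bar\Phi(t)=1/N$. Apply (G4) to the complement of $U$, with $\varrho=1-s^2$. The probability of meeting $U$ is at least

$$\Pr\Big[\sqrt{1-s^2}\,Z_0+s\max_{1\le i\le N}Z_i>t\Big],$$

where the $Z_i$ are independent standard Gaussians.

This event occurs if $\max_{i\ge1}Z_i>t$ and $Z_0\ge t':=t\sqrt{(1-s)/(1+s)}$. The first condition has probability at least $1/2$ and is independent of the second. Since $e^{x^2/2}\bar\Phi(x)$ is decreasing,

$$\bar\Phi(t')\ge\frac1N e^{(t^2-t'^2)/2}=\frac1Ne^{t^2s/(1+s)}.$$

For large $N$, the Mills ratio bound gives $t^2\ge2\log(N/\log N)$. Finally, $s/(1+s)\ge s-s^2\ge u-3u^2$. ∎

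### B.4 Proof of Theorem 4.7

Let $N=\lfloor\sqrt{n/Q}\rfloor$ and $K=\lfloor QN/18\rfloor$. Since $n\ge CQ$, we may assume that $N$ exceeds any required absolute constant. Let $X$ be the union of $K$ independent clouds of size $N$, and define

$$U=\{y:\sigma(X\cup\{y\})\ne\sigma(X)\}.$$

This set depends on $X$ and on the seed.

**Step 1: A new cloud rarely meets $U$.** Consider $K+1$ independent clouds. Their union $A$ has a subset $A_0$ with $|A_0|\le m$ and $\sigma(A_0)=\sigma(A)$. If $A_0\subseteq A'\subseteq A$, then inserting $A'$ gives

$$\sigma(A')=\sigma(A_0\cup A')=\sigma(A\cup A')=\sigma(A).$$

Hence there are at most $m$ clouds whose removal changes the state. By symmetry, a new cloud $\mathcal C$ satisfies $\sigma(X\cup\mathcal C)\ne\sigma(X)$ with probability at most $m/(K+1)$.

If $\sigma(X\cup\mathcal C)=\sigma(X)$, then for every $y\in\mathcal C$,

$$\sigma(X\cup\{y\})=\sigma(X\cup\mathcal C\cup\{y\})=\sigma(X).$$

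Therefore

$$\Pr[\mathcal C\cap U\ne\emptyset]\le\frac m{K+1}.\tag{6}$$

**Step 2: An accurate sketch has a large $U$.** Let $Y_0$ and $Y_1$ be Poisson processes of isolated points with intensities $K\mu$ and $(1+6\varepsilon)K\mu$. Each has size within $\varepsilon K$ of its mean, except with probability $2e^{-c\varepsilon^2K}\le\delta/2$. In that case the stream $X\cup Y_i$ has length at most $K(N+5)\le n$, and Lemma B.1 applies.

On these events, a correct output is at most $(1+\varepsilon)(2+\varepsilon)K$ for $X\cup Y_0$, and at least $(2+5\varepsilon)K$ for $X\cup Y_1$. The second number is larger. The counter therefore yields a test between the two cases whose two error probabilities sum to at most $4\delta$.

Now condition on $X$ and the seed. Inserting the points of $Y_i\setminus U$ first leaves the state unchanged. So the final state depends only on $Y_i\cap U$.

Given its size, $Y_i\cap U$ has the same law for $i=0$ and $i=1$. The two Poisson laws of its size have squared Hellinger affinity

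$$\exp\Big(-K\mu(U)\big(\sqrt{1+6\varepsilon}-1\big)^2\Big)\ge\exp\big(-9\varepsilon^2K\mu(U)\big).$$

The errors of any test sum to at least half the squared affinity. When $\mu(U)<1/N$, this is at least $\sqrt\delta/2$. Averaging over $X$ and the seed gives

$$\Pr[\mu(U)<1/N]\le8\sqrt\delta\le1/2.$$

**Step 3: Combining the bounds.** By Step 2 and Lemma B.2, the left side of (6) is at least $\Lambda_N/(4N)$. Since $K+1\ge QN/18$, we get $m\ge Q\Lambda_N/72$. The theorem follows from $(N/\log N)^2\ge n/(4Q\log^2n)$. ∎

### B.5 Proof of Theorem 4.8

A general sketch may change its state at every insertion, so the set $U$ of the previous proof is no longer useful. We measure instead how much an insertion changes the *distribution* of the state. Set

$$N=\big\lfloor n^{1/(2+2u)}\big\rfloor,\quad M=\lceil\Lambda_N\rceil,\quad R=\lceil\log_2N\rceil,\quad K=\Big\lfloor\frac N{200R}\Big\rfloor,\quad N'=\Big\lfloor\frac N{50}\Big\rfloor .$$

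Let the sketch use $S$ bits, and put $H=\log\big((n+1)2^S+1\big)$. Suppose, for a contradiction, that

$$\frac{96H}K<\frac{\Lambda_N}{2N}.\tag{7}$$

In Steps 1–4 the seed is fixed arbitrarily.

**Step 1: The algebra of states.** Call two multisets equivalent if they have the same size, at most $n$, and the same state. Also call them equivalent if both have size greater than $n$. By Definition 2.2, adding a multiset to two equivalent multisets preserves their equivalence. The classes therefore form a commutative monoid with at most $e^H$ elements.

We multiply signed measures on this monoid by convolution, and write $\|\cdot\|$ for the $\ell_1$ norm. This product is commutative, and the norm is submultiplicative. The law of a sum of independent multisets is the product of their laws. Write $[y]$ for the point mass at the class of $\{y\}$, and $1$ for the point mass at the empty multiset.

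A *block* is a random multiset of one of three equally likely types:

- the empty multiset;
- an isolated point, with multiplicity uniform in $\{0,\dots,N-1\}$;
- a cloud of size $N$, whose points have independent multiplicities uniform in $\{0,\dots,M-1\}$.

The *description* $D$ of a block consists of its type and its points, without their multiplicities. Given $D$, the law of the block is

$$P_D=\prod_{y\in D}\Big(\frac1{M_D}\sum_{j=0}^{M_D-1}[y]^j\Big),$$

where $M_D=N$ for an isolated point and $M_D=M$ for a cloud. By telescoping,

$$\|(1-[y])P_D\|\le2/M_D\qquad\text{for every }y\in D.\tag{8}$$

Let $\nu$ be the law of a sum of $K$ independent blocks. Call $D$ *good* if $\|(1-P_D)\nu\|\le1/2$, and *bad* otherwise.

**Step 2: Most descriptions are good.** Let $\Sigma$ be the class of a sum of $K+1$ independent blocks, and let $\nu'$ be its law. The descriptions $D_0,\dots,D_K$ are independent, so their mutual informations with $\Sigma$ satisfy

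$$\sum_iI(D_i;\Sigma)\le I(D_0,\dots,D_K;\Sigma)\le H.$$

The terms on the left are equal by symmetry. Given $D_0=D$, the law of $\Sigma$ is $P_D\nu$. Pinsker's inequality therefore gives

$$\mathbb E_D\|P_D\nu-\nu'\|^2\le2H/K.$$

The empty description has probability $1/3$ and $P_D=1$. Hence $\|\nu-\nu'\|^2\le6H/K\le1/16$, by (7).

It follows that a bad $D$ has $\|P_D\nu-\nu'\|>1/4$. By Markov's inequality, this has probability at most $32H/K$. So for each of the three types,

$$\Pr[D\text{ is bad}\mid\text{type}]\le\frac{96H}K<\frac{\Lambda_N}{2N}.\tag{9}$$

**Step 3: Points of good descriptions are almost invisible.** Define $f(y)=\|(1-[y])\nu^R\|$, which is at most $2$. Let $D$ be good and let $y\in D$. For $j\ge1$, commutativity gives

$$(1-[y])\nu^j=(1-[y])P_D\,\nu^j+(1-[y])\nu^{j-1}\cdot(1-P_D)\nu .$$

By (8) and the definition of a good description,

$$\|(1-[y])\nu^j\|\le\frac2{M_D}+\frac12\|(1-[y])\nu^{j-1}\|.$$

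Iterating $R$ times, we obtain

$$f(y)\le\frac4{M_D}+2\cdot2^{-R}\le\frac4{M_D}+\frac2N.\tag{10}$$

**Step 4: Many random points are jointly almost invisible.** Applying (9) and (10) to isolated points gives

$$\mu\{f>6/N\}<\frac{\Lambda_N}{2N}.$$

Next let $U=\{f>4/M+2/N\}$. By (10), every cloud that meets $U$ is bad. By (9) and Lemma B.2, this forces $\mu(U)<1/N$.

Pointwise,

$$f\le\frac6N+\frac4M\,\mathbf 1\{f>6/N\}+2\cdot\mathbf 1_U.$$

Since $M\ge\Lambda_N$, integration gives $\int f\,d\mu\le10/N$.

Let $\pi=\int[y]\,d\mu(y)$ be the law of one isolated point. By telescoping and convexity of the norm,

$$\|\nu^R-\pi^{N'}\nu^R\|\le N'\,\|(1-\pi)\nu^R\|\le N'\int f\,d\mu\le\frac15.\tag{11}$$

**Step 5: The contradiction.** Consider two random streams. The first is a sum of $KR$ independent blocks. The second has, in addition, $N'$ isolated points. Their distributions do not depend on the seed. By (11), for every seed, the laws of their final states are within total variation distance $1/10$. So any test based on the state and the seed has errors summing to at least $0.9$.

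Both streams have length at most

$$KRNM+N'\le \frac{N^{2+2u}}{100}+\frac N{50}\le n.$$

The same bound holds for the number of points generated. By Lemma B.1 with $\delta=1/3$, and because $n$ is large, each stream is clusterable with at least two centers with probability at least $0.98$.

In that case the first stream has at most $KR\le N/200$ centers, and the second has at least $N'>N/100$. Comparing the output of the counter with $N/100$ gives a test whose errors sum to at most $2(1/3+0.02)<0.9$. This is a contradiction.

Thus (7) is false, and $H\ge c\Lambda_N/\log n$. Since $(u-3u^2)/(1+u)\ge u-4u^2$, we have $\Lambda_N\ge c\,n^{u-4u^2}/\log n$. Finally, $H\le CS\log n$, and the theorem follows. ∎

### B.6 Proof of Corollary 4.9

For part 1, Theorem 4.5 gives sufficiency. For necessity, note that $\sqrt\kappa-3\kappa\ge0.7\sqrt\kappa$. For large $n$ and $d$, Theorem 4.7 therefore gives $m\ge c\exp(\frac12\sqrt\kappa\log n)$. This is bounded only if $\kappa=O(1/\log^2n)$.

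For part 2, Theorem 4.8 gives the lower bound. For the upper bound, first round each input to a fixed $\sqrt{\kappa\eta}$-net of the sphere with at most $(3/\sqrt{\kappa\eta})^d$ points. This preserves the clusters and replaces $\sqrt\kappa$ by $\sqrt\kappa+\kappa\le1/10$.

Theorem 4.5 then gives a counter with $n^{\sqrt\kappa+O(\kappa)+o(1)}$ witnesses. For each seed, the witnesses determine the state, and each witness takes $O(d\log(1/(\kappa\eta)))=n^{o(1)}$ bits. ∎
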